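\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\title{Causal Rate Distortion Function and the Anticipation Required by Near-Optimal Source Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anticipation $A$ of a deterministic lossy source code is defined as the time average of $I(Y^t;X_{t+1}^n|X^t)$. It vanishes exactly when the code obeys the realizability constraint of the causal rate distortion function (RDF). For symmetric memoryless sources with bounded distortion, the least excess rate over the RDF is shown to be asymptotic to $2\alpha^3V/(27A^2)$ as $A\to\infty$, where $-\alpha$ is the first zero of the Airy function and $V$ is the variance of the information density. For every stationary real source with finite variance and finite differential entropy rate, under squared error, the high resolution limit of the excess is a function of $A$ alone, asymptotic to $\alpha^3/(27A^2)$. The order $A^{-2}$, without matching constants, is also obtained at fixed distortion for stationary Gaussian sources with positive Lipschitz spectrum, and for finite alphabet memoryless sources away from a terminal linear piece of the RDF.
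\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ANTICIPATION OF NEAR-OPTIMAL SOURCE CODES}{ANTICIPATION OF NEAR-OPTIMAL SOURCE CODES}

\section{Introduction}\label{introduction}
A filter must produce its estimate from the data seen so far, whereas a source code may read the whole source first. The causal rate distortion function (RDF) joins the two subjects by minimizing mutual information over reconstruction kernels which do not use the future. Stavrou and Charalambous \cite{sc} motivate it by the observation that codes attaining Shannon's RDF are not realizable, and they ask for systems which realize the optimal causal kernel.

This paper makes that observation quantitative, by asking how far a code must depart from realizability in order to come within a given distance of the RDF. Minimization of mutual information alone does not answer the question. For a memoryless source the optimal kernel is already causal, yet the deterministic codes which approach its performance turn out to need an unbounded amount of information about the future.

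Realizability constraints in rate distortion theory go back to A.~K.~Gorbunov and M.~S.~Pinsker \cite{gp} and to R.~S.~Bucy \cite{bucy}. Exactly causal codes were studied by D.~L.~Neuhoff and R.~K.~Gilbert \cite{ng}, who showed that for memoryless sources they do no better than time sharing of scalar quantizers. T.~Linder and R.~Zamir \cite{lz06} proved that at high resolution they lose $\frac12\log(\pi e/6)$ for stationary sources. M.~S.~Derpich and J.~{\O}stergaard \cite{do} bounded their distance from the Gaussian causal RDF by the same number. In the terminology below, these results concern anticipation zero. At the other end, block codes of length $n$ have excess rate of order $(\log n)/n$ \cite{zyw}, which gives an excess $O((\log A)/A)$ at anticipation $A$. We know of no published lower bound in terms of $A$.

The main results are listed next. In them $R(D,A)$ is the least rate at distortion $D$ and anticipation $A$, $R(D)$ is Shannon's RDF, $-\alpha=-2.3381\ldots$ is the largest zero of the Airy function $\Ai$, and
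\[
\kappa\triangleq 2\alpha^3/27=0.9468\ldots
\]
\begin{enumerate}
\item[1)] For symmetric memoryless sources with bounded distortion,
\[
R(D,A)-R(D)\sim \kappa V/A^2\qquad(A\to\infty),
\]
where $V$ is the variance of the information density of the optimal kernel. The order $A^{-2}$ holds for every finite alphabet memoryless source whose RDF is not affine from $D$ to zero rate (Theorem~\ref{memoryless}).
\item[2)] For every stationary real source with finite variance and finite differential entropy rate, under squared error, $R(D,A)-R(D)\to g(A)$ as $D\to0$. The function $g$ does not depend on the source, and $g(A)\sim\kappa/(2A^2)$ (Theorems~\ref{gasym} and \ref{highres}).
\item[3)] For stationary Gaussian sources with positive Lipschitz spectrum, under squared error, the order $A^{-2}$ holds at every nontrivial distortion. Moreover, $R(D,A)$ exceeds the causal RDF by at most $g(A)$ (Theorem~\ref{gauss}).
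\end{enumerate}
In 1) and 2), Shannon's RDF may be replaced by the causal RDF. The lower bounds hold for all codes, of any length and structure, with entropy coding allowed.

We now describe the quantity $A$ and the reason for the Airy function. Let $X^n=(X_1,\ldots,X_n)$ be the source and $Y^n$ its reconstruction. The realizability constraint of \cite{sc} is
\begin{equation}\label{real}
P_{Y^n|X^n}=\otimes_{t=1}^nP_{Y_t|Y^{t-1},X^t}\quad\text{a.s.}
\end{equation}
It is equivalent to $I(Y^t;X_{t+1}^n|X^t)=0$ for all $t$. When $Y^n$ is a function of $X^n$,
\begin{equation}\label{Z}
I(Y^t;X_{t+1}^n|X^t)=H(Y^t|X^t)=\E Z_t,\qquad Z_t\triangleq-\log P(Y^t|X^t).
\end{equation}
The anticipation is the time average of (\ref{Z}). It is the mean entropy of the Bayesian filter which estimates the past reconstruction from the past source. Operationally, it counts the nats that are still undecided: an encoder which retains $M$ candidates for $Y^t$ after reading $X^t$ has anticipation at most $\log M$.

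Under the optimal backward channel, $Z_t$ moves like a random walk with a drift chosen by the code. But $Z_t$ must be nonnegative and have mean $A$. The excess rate is the relative entropy spent on confining the walk, and its least value is governed by the ground state of $-d^2/dz^2+z$ on the half line.

Several ingredients are borrowed. Random tree codes are due to Jelinek \cite{jelinek}, and Gallager \cite{gallager} analyzed their search through random walks with barriers. A related inverse square law for selection in random trees was predicted in \cite{bd} and proved in \cite{bg}. Adapting a quantizer to the content of a buffer, at a cost inverse quadratic in the buffer size, appears in Tse's thesis \cite{tse}. The diffusion associated with the Airy ground state is that of Ferrari and Spohn \cite{fs}. We also use the likelihood encoder \cite{scp}, dithered quantization with pre- and post-filters \cite{zf}, and sequential coupling in the manner of Marton \cite{marton}.

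Section~\ref{formulation} gives the definitions. Section~\ref{existence} constructs the codes, and Section~\ref{necessary} proves the converse and result 1). Section~\ref{realization} treats sources with memory. Logarithms are natural.

\section{Problem Formulation}\label{formulation}
The source $\{X_t\}$ is stationary. The alphabets ${\cal X}$ and ${\cal Y}$ are Polish spaces, and $\rho:{\cal X}\times{\cal Y}\to[0,\infty)$ is measurable. Put $\rho_n(x^n,y^n)=\sum_{t\le n}\rho(x_t,y_t)$. The RDF $R(D)$ is the infimum of $I(X^n;Y^n)/n$ over all $n$ and all kernels with $\E\rho_n\le nD$. The causal RDF $R^c(D)$ is the same infimum subject to (\ref{real}).

\subsection{Rate Distortion Function with Limited Anticipation}
\begin{definition}
A code of length $n$ is a measurable map $X^n\mapsto Y^n$ with countable range and $H(Y^n)<\infty$. Its rate, distortion and anticipation are
\[
\frac1nH(Y^n),\qquad \frac1n\E\rho_n(X^n,Y^n),\qquad \frac1n\sum_{t=1}^nH(Y^t|X^t).
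\]
A triple $(R,D,A)$ is achievable if, for every $\delta>0$, some code has these three parameters at most $R+\delta$, $D+\delta$, $A+\delta$. The least $R$ for which $(R,D,A)$ is achievable is denoted by $R(D,A)$.
\end{definition}

Clearly $R(D,A)\ge R(D)$ wherever $R(\cdot)$ is continuous.

\begin{lemma}\label{convex}
1) Repeating a code on consecutive blocks increases none of its parameters. The set of achievable triples is closed and convex.

2) Let $W$ be independent of $X^n$, and let $Y^n$ be produced by a code depending on $W$. Then the following triple is achievable, provided it is finite:
\[
\Big(\frac1nH(Y^n|W),\ \frac1n\E\rho_n,\ \frac1n\sum_tH(Y^t|X^t,W)\Big).
\]
\end{lemma}
\begin{proof}
Concatenate several codes. Distortions add and entropy is subadditive. The reconstructions of completed blocks are functions of $X^t$, so $H(Y^t|X^t)$ is at most the corresponding quantity for the current block alone. By stationarity this gives 1). The triple in 2) is the mean of a random point of a closed convex set.
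\end{proof}

\subsection{Memoryless Sources}\label{classes}
Let the $X_t$ be independent with law $\mu$. Two classes are considered. In each there are $\lambda=-R'(D)>0$, a law $\nu$ on ${\cal Y}$, and a bounded function $\imath(x,y)=\jmath(x)-\lambda\rho(x,y)$ such that
\begin{equation}\label{kt}
\int e^{\imath(x,y)}\nu(dy)=1\ \ \forall x,\qquad
\int e^{\imath(x,y)}\mu(dx)\le1\ \ \forall y.
\end{equation}
Under $P^*\triangleq e^{\imath}(\mu\times\nu)$ one has $\E^*\rho=D$ and $\E^*\imath=R(D)$. The kernel $e^{\imath(x,y)}\nu(dy)$ is the memoryless case of the tilted kernel in \cite{sc}. Its products obey (\ref{real}), so $R^c(D)=R(D)$.

{\it Symmetric sources.} Here $\rho$ is bounded, the law of $\rho(X_1,y)$ does not depend on $y$, and for some $\nu$ the law of $\rho(x,Y)$, $Y\sim\nu$, does not depend on $x$. The two laws then coincide. Let $D_{\min}$ and $D_{\max}$ be their essential infimum and mean, and take $D_{\min}<D<D_{\max}$. Choose $\lambda$ so that tilting this law by $e^{-\lambda\rho}$ gives mean $D$, and put $\jmath=-\log\E e^{-\lambda\rho(X_1,y)}$. Define
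\[
V_-=V_+=V\triangleq\Var^*(\imath).
\]
For fair bits with Hamming distortion, $V=D(1-D)\log^2\frac{1-D}{D}$.

{\it Finite alphabets.} Let $\mu$ have full support, and take $D$ strictly between $D_{\min}=\E\min_y\rho(X_1,y)$ and $D_{\max}=\min_y\E\rho(X_1,y)$. Differentiability of $R$ at $D$ and the properties around (\ref{kt}) are classical \cite[Section 2.5]{berger}. Let ${\cal N}$ be the set of all laws $\nu'$ satisfying the first condition in (\ref{kt}). Define
\[
V_-\triangleq\min_{\nu'\in{\cal N}}\E_{e^{\imath}(\mu\times\nu')}\Var(\imath|Y),\qquad
V_+\triangleq\frac{(\Var^*\imath)^2}{\E^*\Var(\imath|X)}.
\]
The denominator is positive, for otherwise (\ref{kt}) gives $\imath=0$ a.s.\ and $R(D)=0$. If $V_-=0$, then $\imath(\cdot,y)\equiv0$ for some $y$. In that case $R(D)+\lambda D=\lambda\E\rho(X_1,y)\ge\lambda D_{\max}$. Hence $V_->0$ unless $R$ is affine on $[D,D_{\max}]$.

\section{Existence of Codes with Small Anticipation}\label{existence}
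In this section the Lagrange multiplier of the tilted kernel is adjusted by feedback, so that the accumulated information stays close to a straight line. The resulting causal kernel is then converted into a tree code. The source is memoryless with law $\mu$, and $\ell$ is a large parameter.

\begin{assumption}\label{data}
The laws $\mu,\nu$, a distortion function $d$ with values in $[0,\ell^9]$, an integrable function $\jmath(x)$, and a function $\imath(x,y)\in[-\infty,\infty)$ may depend on $\ell$. For a fixed $c_0>0$ they satisfy the following.
\begin{enumerate}
\item[1)] $\int e^{\imath(x,y)}\nu(dy)=1$ for all $x$, and $\imath=\jmath-d$ wherever $\imath$ is finite.
\item[2)] Under $P^*=e^{\imath}(\mu\times\nu)$, one has $R\triangleq\E^*\imath\ge c_0$, $V_1\triangleq\E^*\Var(\imath|X)\ge c_0$, and $\E^*[e^{c_0|\imath-R|}|X=x]\le1/c_0$ for all $x$.
\end{enumerate}
\end{assumption}

Constants in this section depend only on $c_0$. Put
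\[
V_0=\Var^*\imath,\quad \beta=\frac{V_0^2}{2V_1\ell^3},\quad n=\lceil\ell^4\rceil,\quad r=R-\frac{3\ell}{n},\quad w=\ell^{0.95},\quad {\cal I}=[\ell^{0.9},\ell^{1.2}],
\]
and let $\bar z$ denote the point of ${\cal I}$ nearest to $z$.

\subsection{A Controlled Causal Kernel}
On ${\cal I}$ define
\[
\Phi(z)=-(V_0/V_1)\log\Ai(z/\ell-\alpha),
\]
and extend $\Phi$ to a $C^1$ function which is affine on each side of ${\cal I}$. The equation $\Ai''(s)=s\Ai(s)$ gives
\begin{equation}\label{hjb}
\tfrac12V_0\Phi''(z)-\tfrac12V_1\Phi'(z)^2=\beta(\alpha\ell-z),\qquad z\in{\cal I}.
\end{equation}
By Hadamard's product formula, $-(\log\Ai)''(s)=\sum_i(s-a_i)^{-2}$, where the $a_i$ are the zeros of $\Ai$. Also $-\Ai'(s)/\Ai(s)\sim\sqrt s$ as $s\to\infty$. Thus $\Phi$ is convex, and $|\Phi^{(i)}|\le C\ell^{-0.9i}$ on ${\cal I}$ for $i=1,2,3$. Its slope is at most $-c\ell^{-0.9}$ at the left end of ${\cal I}$ and at least $c\ell^{-0.9}$ at the right end. In particular $\Phi\ge-C$. Since $\Phi''(z')\le\Phi''(\bar z)+C\ell^{-2.7}|z'-z|$ almost everywhere,
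\begin{equation}\label{taylor}
\Phi(z+\xi)-\Phi(z)\le\Phi'(\bar z)\xi+\tfrac12\Phi''(\bar z)\xi^2+C\ell^{-2.7}|\xi|^3\qquad\forall z,\xi\in\mathbb R.
\end{equation}
At the ends of ${\cal I}$, $\Phi''(\bar z)$ means the value from within.

Starting from $z_0=\ell$, define recursively
\[
u_t=\Phi'(z_{t-1}),\qquad
f_t=\frac{e^{(1+u_t)\imath(x_t,y_t)}}{\int e^{(1+u_t)\imath(x_t,y)}\nu(dy)},\qquad
z_t=z_{t-1}+r-\log f_t.
\]
If some $f_t$ vanishes, all later ones are set to zero. Each $f_t$ depends only on $(x^t,y^t)$, so the kernel $\otimes_t f_t\,\nu(dy_t)$ obeys (\ref{real}). Let $Q$ be the joint law of $(X^n,Y^n)$ under this kernel.

\begin{lemma}\label{control}
Let ${\cal G}=\{|z_t-\bar z_t|\le w\text{ for all }t\le n\}$. For large $\ell$, $Q({\cal G}^c)\le\ell^{-30}$ and
\[
\frac1n\sum_{t=1}^n\E_Q\big[d(X_t,Y_t)+\beta\bar z_{t-1}\big]\le\E^*d+\alpha\beta\ell+O(\ell^{-2.7}).
\]
\end{lemma}
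\begin{proof}
Condition on the past, and write $u=u_t$, $\imath_t=\imath(X_t,Y_t)$, $\xi=z_t-z_{t-1}$. Expand the cumulant function $\log\E^*[e^{u(\imath-R)}|X]$ at $u=0$. This shows that $\xi$ has a uniformly bounded exponential moment, and
\begin{gather*}
\E(\log f_t-\imath_t)=\tfrac12V_1u^2+O(|u|^3),\\
\E\xi=-V_1u+O(u^2+\ell^{-3}),\qquad \E\xi^2=V_0+O(|u|+\ell^{-3}).
\end{gather*}
By (\ref{hjb}) and (\ref{taylor}),
\begin{equation}\label{drift}
\E\big[\log f_t-\imath_t+\Phi(z_t)-\Phi(z_{t-1})\big]\le\beta(\alpha\ell-\bar z_{t-1})+O(\ell^{-2.7}).
\end{equation}

Let $b=\ell^{1.2}$ and $\gamma=c'\ell^{-0.9}$, with $c'$ small. If $z_{t-1}\ge b$, then $\E\xi\le-c\ell^{-0.9}$, and hence $\E e^{\gamma\xi}\le1$. In all cases $\E e^{\gamma\xi}\le2$. Therefore $\E_Qe^{\gamma(z_t-b)}\le1+2t$. The left end of ${\cal I}$ is treated in the same way. Since $\gamma w=c'\ell^{0.05}$, Markov's inequality bounds $Q({\cal G}^c)$ as claimed. Jensen's inequality gives $\E_Qz_n\le2b$.

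Finally, $\sum_t\log f_t=rn+z_0-z_n$ and $d=\jmath-\imath$ hold $Q$-a.s. Thus
\[
\frac1n\sum_t\E_Qd(X_t,Y_t)-\E^*d
=\frac1n\sum_t\E_Q(\log f_t-\imath_t)+(R-r)+\frac{\E_Qz_n-z_0}{n}.
\]
The last two terms are at most $C\ell^{-2.8}$. Sum (\ref{drift}), using $\Phi(z_0)\le C$ and $\Phi\ge-C$.
\end{proof}

\subsection{From the Kernel to a Code}
\begin{theorem}\label{achieve}
Under Assumption~\ref{data}, for large $\ell$ there is a triple $(R,D',A')$, achievable for the distortion function $d$, with
\[
D'-\E^*d+\beta A'\le\alpha\beta\ell+O(\ell^{-2.05}).
\]
\end{theorem}
\begin{proof}
Let $m_t$ be the least power of two not smaller than $e^{\ell+2w+rt}$. Then $m_n\le e^{nR}$. Form a forest with $m_t$ nodes at depth $t$, each having $m_{t+1}/m_t$ children. Label the nodes of positive depth independently with law $\nu$. For a leaf $p$, let $F_p$ be $1_{\cal G}\prod_{t\le n}f_t$ evaluated at $X^n$ and the labels leading to $p$. Let $\bar F$ be the average of the $F_p$. Then $\E[\bar F|X^n]=Q({\cal G}|X^n)$.

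Two leaves without a common labelled ancestor have independent weights given $X^n$. Suppose instead that their last common ancestor has depth $t\ge1$. On ${\cal G}$ we have $\prod_{s\le t}f_s=e^{\ell+rt-z_t}\le e^{-w}m_t$. Use this bound for one leaf and integrate the remaining factors. The result is $\E[F_pF_{p'}|X^n]\le e^{-w}m_t$. Such pairs form a fraction at most $1/m_t$ of all pairs. Hence $\Var(\bar F|X^n)\le ne^{-w}$, and
\[
\E(1-\bar F)_+\le Q({\cal G}^c)+\sqrt{ne^{-w}}\le2\ell^{-30}.
\]

The encoder selects leaf $p$ with probability $F_p/(m_n\max\{\bar F,1\})$. With the remaining probability $(1-\bar F)_+$ it declares failure and uses the first leaf. Let $W$ consist of the labels and of a uniform variable used for the selection. Given $W$, this is a code of rate at most $R$. On the event of success, the law of $(X^n,Y^n)$ is dominated by the restriction of $Q$ to ${\cal G}$. So the distortion exceeds that of $Q$ by at most $2\ell^{-21}$.

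It remains to bound the anticipation. Give a node $v$ of depth $t$ the weight $a(v)=m_t^{-1}\prod_{s\le t}f_s$. Because the kernel is causal, $a(v)$ is determined by $X^t$ and the labels. Also $\E\sum_va(v)=1$. Let $\pi(v)$ be the probability, given $X^t$ and the labels, that the encoder succeeds and its path passes through $v$. Failure contributes at most $1$ to the conditional entropy, and $\pi\log(1/\pi)\le\pi\log(1/a)+a$. Therefore
\[
H(Y^t|X^t,W)\le2+\E\sum_v\pi(v)\log\frac1{a(v)}\le\E_Q\bar z_t+3w+3,
\]
since $\log(1/a)\le z_t+2w+1\le\bar z_t+3w+1$ on ${\cal G}$. The left side vanishes for $t=n$, and $\beta w=O(\ell^{-2.05})$. Lemmas~\ref{control} and \ref{convex} complete the proof.
\end{proof}

Note that $\alpha\beta\ell=\alpha(v/2)^{1/3}\beta^{2/3}$ with $v=V_0^2/V_1$. The multiplier $\beta$ is removed as follows.

\begin{lemma}\label{legendre}
Let $\delta:[0,\infty)\to[0,\infty)$ be convex and nonincreasing. Suppose that $\inf_A\{\delta(A)+\beta A\}\le(\alpha+o(1))(v/2)^{1/3}\beta^{2/3}$ as $\beta\downarrow0$. Then $\limsup_{A\to\infty}A^2\delta(A)\le\kappa v$.
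\end{lemma}
\begin{proof}
Let $-\beta$ be a subgradient of $\delta$ at $A$. Then $A$ attains the infimum, and $\beta\le\delta(0)/A\to0$. If $\beta=0$, then $\delta(A)=\inf\delta=0$. Otherwise use $\max_{\beta>0}(K\beta^{2/3}-\beta A)=4K^3/(27A^2)$.
\end{proof}

\section{Necessary Conditions for Near-Optimality of a Code}\label{necessary}
In this section a lower bound is derived for arbitrary codes. The source may have memory. Its first ingredient bounds the cost of confining a Gaussian walk, uniformly over all drifts.

\begin{lemma}\label{walk}
Let $0<a<\alpha$. There are $\tau>0$ and a bounded Lipschitz function $\Lambda$ on $\mathbb R$, with $\Lambda(z)\le z$ for $z\ge0$, which have the following property. If $B_j$ is a walk with independent $N(0,2\tau)$ steps, then for all large $J$
\[
\sup_{\phi\in\mathbb R^J}\E\exp\Big(-\tau\sum_{j=1}^J\Lambda(\phi_j+B_j)\Big)\le e^{-a\tau J}.
\]
\end{lemma}
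\begin{proof}
Fix $a<a'<a''<a'''<\alpha$. The function $\Ai(z-a''')$ is positive for $z\ge0$. Extend it to a nonnegative smooth function on $\mathbb R$, bounded together with its derivatives, and add a constant $c>0$. Call the result $\chi$. For small $c$,
\[
\frac{\chi''(z)}{\chi(z)}=(z-a''')\frac{\Ai(z-a''')}{\Ai(z-a''')+c}\le z-a''\qquad(z\ge0).
\]
Put $\Lambda=\chi''/\chi+a''$.

On $L^2(\mathbb R)$ let ${\cal P}$ be convolution with $N(0,2\tau)$, and let ${\cal M}$ be multiplication by $e^{-\tau\Lambda}$. Uniformly, ${\cal P}^2\chi/\chi=1+2\tau(\Lambda-a'')+O(\tau^2)$. Schur's test, with test function $\chi e^{\tau\Lambda}$, gives for small $\tau$
\[
\|{\cal M}{\cal P}\|^2=\|{\cal M}{\cal P}^2{\cal M}\|\le\sup\big(e^{-2\tau\Lambda}{\cal P}^2\chi/\chi\big)\le e^{-2a'\tau}.
\]
Weight the law of $\phi_J+B_J$ by the exponential in the statement. Its density arises from a function of bounded $L^2$ norm by $J-1$ applications of ${\cal M}{\cal P}$, separated by translations. Translations are isometries, so the norm of this density is at most $Ce^{-a'\tau J}$, whatever $\phi$ is. By the Cauchy--Schwarz inequality, the event $|B_J|\le J^2$ contributes at most $CJe^{-a'\tau J}$. Its complement contributes at most $2e^{CJ-J^3/(4\tau)}$.
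\end{proof}

\begin{assumption}\label{dual}
There are constants $\lambda,v>0$, $F\in\mathbb R$, $I_0<\infty$, and real functions $\imath_k(x^k,y^k)=\jmath_k(x^k)-\lambda\rho_k(x^k,y^k)$, $k\ge1$, with $\jmath_k(X^k)$ integrable, such that:
\begin{enumerate}
\item[1)] $I(X^s;X_{s+1}^t)\le I_0$ for all $s<t$.
\item[2)] $\E\jmath_k\ge kF$, and the measure $\Gamma_k(dx^k|y^k)\triangleq e^{\imath_k}P_{X^k}(dx^k)$ has mass at most one for every $y^k$.
\item[3)] Fix $J$. Split a pair of strings of length $Jk$ into $J$ blocks, and let $\xi_j$ be $k^{-1/2}\imath_k$ evaluated on block $j$. There are sets $T_k$ with $P(X^{Jk}\in T_k)\to1$ such that, for each bounded Lipschitz $\Psi\ge0$ on $\mathbb R^J$,
\[
\limsup_{k\to\infty}\ \sup_{y^{Jk},\,\phi}\int_{T_k}\Psi(\phi+\xi)\,\Gamma_{Jk}(dx^{Jk}|y^{Jk})\le\sup_\phi\E\Psi(\phi+N),
\]
where $N$ has independent $N(0,v)$ coordinates.
\end{enumerate}
\end{assumption}

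\begin{theorem}\label{converse}
Under Assumption~\ref{dual}, every code with anticipation at most $A$ satisfies
\[
\varepsilon\triangleq\frac1nH(Y^n)+\frac\lambda n\E\rho_n-F\ \ge\ \frac{\kappa v-o(1)}{A^2}\qquad(A\to\infty).
\]
The term $o(1)$ depends only on $v$, $I_0$, and the speed of the limits in 3).
\end{theorem}
\begin{proof}
Assume $\varepsilon<\infty$. For $s<t$, let $i_{s,t}$ be the information density of the pair $(X^s,X_{s+1}^t)$, and let $\imath_{s,t}=\imath_{t-s}(X_{s+1}^t,Y_{s+1}^t)$. The measure
\[
\tilde P_{s,t}=P_{X^s,Y^s}\otimes P_{Y_{s+1}^t|Y^s}\otimes\Gamma_{t-s}(dx_{s+1}^t|y_{s+1}^t)
\]
has mass at most one. With $Z_t$ as in (\ref{Z}), Bayes' rule gives
\begin{equation}\label{G}
G_{s,t}\triangleq\log\frac{dP_{X^t,Y^t}}{d\tilde P_{s,t}}
=Z_s-Z_t+\log\frac{P(Y^s)}{P(Y^t)}-\imath_{s,t}+i_{s,t}.
\end{equation}
Since $\E e^{-G_{s,t}}\le1$, we have $\E G_{s,t}\ge0$ and $\E|G_{s,t}|\le\E G_{s,t}+2$. Likewise $\E|i_{s,t}|\le I_0+2$. As $Z_0=Z_n=0$, summation of (\ref{G}) over any partition of $(0,n]$ into $b$ intervals yields
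\begin{equation}\label{budget}
\sum\E G_{s,t}\le n\varepsilon+bI_0.
\end{equation}

Fix $a,\tau,\Lambda$ and a large $J$ as in Lemma~\ref{walk}. Put
\[
k=\Big\lceil\frac{9\tau A^2}{2v\alpha^2}\Big\rceil,\qquad
\ell=\sqrt{\frac{vk}{2\tau}}\sim\frac{3A}{2\alpha}.
\]
We claim that
\begin{equation}\label{claim}
k\varepsilon\ge\tau(a-A/\ell)-(I_0+1)/J-o(1).
\end{equation}
The code may be repeated, so $n$ can be taken to be an arbitrarily large multiple of $k$. We may also suppose $k\varepsilon\le\tau a$. Choose a residue class modulo $k$ on which the average of $\E Z_t$ is at most $A$. Cut time at these instants into blocks of length $k$, and group the blocks into windows of $J$ blocks. The two incomplete pieces at the ends have no effect on averages as $n\to\infty$.

In the window $(s,s+Jk]$ put $t_j=s+jk$ and
\[
\zeta_j=\frac1\ell\Big(Z_s+\log\frac{P(Y^s)}{P(Y^{t_j})}-\sum_{p=1}^j\imath_{t_{p-1},t_p}\Big).
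\]
By (\ref{G}), $Z_{t_j}-\ell\zeta_j$ is the sum of $i-G$ over the first $j$ blocks. By (\ref{budget}), the average of $\E|i-G|$ over all blocks is bounded independently of $A$. Now $Z_{t_j}\ge0$, so $\Lambda(Z_{t_j}/\ell)\le Z_{t_j}/\ell$. Since $\Lambda$ is Lipschitz, the average of $\E\Lambda(\zeta_j)$ over all windows and all $j$ is at most $A/\ell+o(1)$.

Under $\tilde P_{s,t_J}$, condition on $(X^s,Y^{t_J})$. The first two terms of $\zeta_j$ are then fixed, and the source in the window is governed by $\Gamma_{Jk}$. Let $\Psi=\exp(-\tau\sum_j\Lambda(\zeta_j))$, and let $T$ be the event that the source in the window lies in $T_k$. As $vk/\ell^2=2\tau$, Assumption~\ref{dual}-3) and Lemma~\ref{walk} apply. For a small constant $\eta>0$ and all large $A$ they give
\[
\E\big[e^{-G_{s,t_J}}\Psi\,(1_T+\eta1_{T^c})\big]\le\int\Psi\,(1_T+\eta1_{T^c})\,d\tilde P_{s,t_J}\le2e^{-a\tau J}.
\]
By Jensen's inequality and $P(T^c)\to0$,
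\[
\E G_{s,t_J}+\tau\sum_{j=1}^J\E\Lambda(\zeta_j)\ge a\tau J-1.
\]
Average this over the windows. By (\ref{budget}), the first term averages to at most $Jk\varepsilon+I_0$. This proves (\ref{claim}), and hence
\[
A^2\varepsilon\ge\frac{2v\alpha^2}{9}\Big(a-\frac{2\alpha}3-\frac{I_0+1}{\tau J}\Big)-o(1).
\]
Let $A\to\infty$, then $J\to\infty$, and then $a\uparrow\alpha$.
\end{proof}

\begin{theorem}\label{memoryless}
For the memoryless sources of Section~\ref{classes} and $D_{\min}<D<D_{\max}$,
\[
\frac{\kappa V_--o(1)}{A^2}\le R(D,A)-R^c(D)\le\frac{\kappa V_++o(1)}{A^2}\qquad(A\to\infty).
\]
In particular, for symmetric sources,
\[
\lim_{A\to\infty}A^2\big(R(D,A)-R^c(D)\big)=\frac{2\alpha^3}{27}V.
\]
\end{theorem}
\begin{proof}
{\it Lower bound.} Take $\imath_k=\sum_t\imath(x_t,y_t)$, $I_0=0$, $F=R(D)+\lambda D$ and $v=V_-$. Only Assumption~\ref{dual}-3) needs checking. Convergence in law is uniform over the translates of a bounded Lipschitz function, and centering constants are absorbed in $\phi$. For a symmetric source the law of $\xi$ under $\Gamma_{Jk}$ does not depend on $y^{Jk}$, so the central limit theorem suffices.

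For finite alphabets, let $T_k$ require the type of each source block to be within $k^{-1/4}$ of $\mu$. Given any sequence of strings $y^{Jk}$, pass to a subsequence along which the type of block $j$ converges to some $\nu_j$. Suppose $\nu_j\notin{\cal N}$ for some $j$. If $\nu_j$ charges a letter for which $\Gamma_1(\cdot|y)$ has mass below one, the total mass tends to zero. If not, then $\nu_j\Gamma_1\ne\mu$, and the mass of $T_k$ tends to zero by the law of large numbers. Suppose instead that all $\nu_j$ lie in ${\cal N}$. Under the normalized measure the centered $\xi_j$ are independent and asymptotically Gaussian, with variances at least $V_-$. Any surplus variance acts as an independent shift, so 3) holds. Theorem~\ref{converse} gives the bound.

{\it Upper bound.} Let $D_A\ge D$ be the least distortion for which $(R(D),D_A,A)$ is achievable. It is convex and nonincreasing in $A$. Theorem~\ref{achieve} with $d=\lambda\rho$, followed by Lemma~\ref{legendre}, gives $\lambda(D_A-D)\le(\kappa V_++o(1))/A^2$. Fix $\eta>0$. By Shannon's coding theorem and $R'(D)=-\lambda$, some fixed code has distortion $D_1<D$ and rate at most $R(D)+(1+\eta)\lambda(D-D_1)$. Its anticipation is finite. For large $A$, time sharing with this code in proportion $(D_A-D)/(D_A-D_1)$ shows that $R(D,A)\le R(D)+(1+\eta)\lambda(D_A-D)$.
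\end{proof}

\section{Realization for Sources with Memory}\label{realization}
In this section the alphabets are real and $\rho(x,y)=(x-y)^2$. A code for the uniform source is used to realize an additive noise channel, which is then placed in cascade with linear filters. Let $R_U(D,A)$ refer to the memoryless source uniform on $[0,1)$, and define
\[
g(A)\triangleq\inf_{D>0}\Big\{R_U(D,A)+\tfrac12\log(2\pi eD)\Big\}.
\]
The Shannon lower bound and the constant code give $0\le g(A)\le\frac12\log(\pi e/6)$. Differential entropy is denoted by $h$.

\begin{lemma}\label{dither}
Let $A\ge0$ and $\sigma,\delta>0$. For all multiples $n$ of some integer the following holds. For every square integrable vector $T^n$ there are a variable $W$, independent of $T^n$, and a function $Q^n=T^n+N^n$ of $(T^n,W)$ with these properties. The noise $N^n$ is independent of $T^n$, has mean zero and covariance $\sigma^2I$, and
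\begin{gather*}
\frac1n\sum_tH(Q^t|T^t,W)\le A+\delta,\\
\frac1nH(Q^n|W)\le\frac1nh(T^n+N^n)-\tfrac12\log(2\pi e\sigma^2)+g(A)+\delta.
\end{gather*}
\end{lemma}
\begin{proof}
Take a code $c$ for the uniform source which has anticipation at most $A+\delta$ and comes within $\delta$ of $g(A)$. It may be repeated. Let $\Theta$ be an independent uniform vector on $[0,1)^n$. Write $T+\Theta=K+U$, with $K\in\mathbb Z^n$ and $U\in[0,1)^n$. Then $U$ is uniform and independent of $T$. Put
\[
Q=K-\Theta+c(U)=T+c(U)-U.
\]
As $U^t$ is a function of $(T^t,\Theta)$, we have $H(Q^t|T^t,\Theta)\le H(c(U)^t|U^t)$. The map $(K,\Theta)\mapsto K-\Theta$ is a measure preserving bijection onto $\mathbb R^n$. Writing $c$ for $c(U)$, it follows that $h(K-\Theta|c)=H(K|\Theta,c)-I(\Theta;c)$. Therefore
\[
H(Q|\Theta)\le H(K,c|\Theta)=H(c)+h(K-\Theta|c)\le H(c)+h(Q).
\]
Let $D_t>0$ be the distortion of $c$ at time $t$, and let $\Delta_t=\sigma/\sqrt{D_t}$. Let $s_t$ be independent fair signs. Apply the construction to $(s_tT_t/\Delta_t)$, multiply output $t$ by $s_t\Delta_t$, and put $W=(\Theta,s)$. The noise now has mean zero and covariance $\sigma^2I$. The scaling adds $\frac12\sum_t\log(D_t/\sigma^2)$ to the entropy bound. Concavity of the logarithm finishes the proof.
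\end{proof}

\subsection{High Resolution}
\begin{theorem}\label{highres}
Let the source be stationary, with finite variance and finite differential entropy rate $\bar h$. For every $A\ge0$,
\[
\lim_{D\to0}\big(R(D,A)-R(D)\big)=\lim_{D\to0}\big(R(D,A)-R^c(D)\big)=g(A).
\]
\end{theorem}
\begin{proof}
Let $h_k(D)$ be the supremum of $h(X^k+N^k)/k$ over random vectors with $\E|N^k|^2\le kD$. It is concave in $D$, as one sees by mixing. Hence $h(X^n+N^n)\le nh_k(D)$ whenever $k$ divides $n$ and $\E|N^n|^2\le nD$. Relative entropy with respect to a Gaussian law is lower semicontinuous, so $h_k(D)\to h(X^k)/k$ as $D\to0$. Thus $\eta(D)\triangleq\inf_kh_k(D)-\bar h\to0$.

Put $R_0(D)=\bar h-\frac12\log(2\pi eD)$. The Shannon lower bound, and the causal kernel which adds white Gaussian noise, give
\[
R_0(D)\le R(D)\le R^c(D)\le R_0(D)+\eta(D),
\]
as in \cite{lz94}. Lemma~\ref{dither} with $T=X$ and $\sigma^2=D$ gives $R(D,A)\le R_0(D)+\eta(D)+g(A)$.

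For the reverse inequality we turn a code for $X$ into a code for the uniform source. Fix $q>1$ and $k$. Take a code with distortion at most $D$ whose length $n$ is a multiple of $k$. Put $\Delta=q\sqrt D$, and write $X/\Delta+\Theta=K+U$ as above. The vector $B=K-\Theta=X/\Delta-U$ determines $(K,\Theta)$, and
\begin{gather*}
H(K|\Theta)=h(B)\ge n\bar h-n\log\Delta,\\
I(U;B)=h(X-\Delta U)-h(X)\le n\eta_k,\qquad \eta_k\triangleq h_k(\Delta^2)-\bar h.
\end{gather*}
The integer $K_t-\lfloor Y_t/\Delta+\Theta_t\rfloor$ has mean absolute value $\E|X_t-Y_t|/\Delta$. Let $\psi(u)$ be the largest entropy of an integer variable with mean absolute value at most $u$. This function is concave and tends to zero with $u$. Thus $H(K|Y,\Theta)\le n\psi(1/q)$, and
\begin{align*}
H(Y|B)&=H(Y)-H(K|\Theta)+H(K|Y,\Theta)\\
&\le H(Y)-n\bar h+n\log\Delta+n\psi(1/q).
\end{align*}

Let $U'$ be uniform on $[0,1)^n$ and independent of $B$. Generate $U_t$ as the $U'_t$-quantile of its conditional law given $(B,U^{t-1})$. This reproduces the joint law of $(B,U)$, and hence that of $X=\Delta(B+U)$ and $Y$. The difference $|U_t-U'_t|$ is at most the total variation distance of that conditional law from the uniform law. Pinsker's inequality and the chain rule give $\E|U-U'|^2\le n\eta_k$.

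Regard $U'\mapsto Y/\Delta-B$ as a code depending on the independent variable $B$. Its distortion is at most $(1/q+\sqrt{\eta_k})^2$. Since $X^t$ is a function of $B$ and $U'_1,\ldots,U'_t$, its anticipation is at most that of the original code. The slack in the definition of achievability is harmless, because these bounds are continuous and the achievable set is closed. Lemma~\ref{convex} and minimization over $k$ now give
\[
g(A)\le R(D,A)-R_0(D)+\psi(1/q)+\log\Big(1+q\sqrt{\eta(q^2D)}\Big).
\]
Let $D\to0$ and then $q\to\infty$.
\end{proof}

\begin{theorem}\label{gasym}
The function $g$ is convex and nonincreasing, and
\[
\lim_{A\to\infty}A^2g(A)=\frac{\alpha^3}{27}=0.4734\ldots
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{highres}, $g$ is a limit of convex nonincreasing functions.

For the uniform source and any $D>0$, take $\lambda=1/(2D)$, $F=-\frac12\log(2\pi D)$ and $\jmath_k=kF$. Then $\Gamma_k(\cdot|y)$ is the restriction of $N(y,DI)$ to the cube. Under the unrestricted Gaussian law, $\imath_k$ is a constant minus half a chi-square variable with $k$ degrees of freedom. So Assumption~\ref{dual} holds with $v=1/2$, uniformly in $D$. Theorem~\ref{converse} gives $\liminf A^2g(A)\ge\kappa/2$.

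For the upper bound put $\sigma=\ell^{-4}$ and $d=(x-y)^2/(2\sigma^2)$. Let $\nu$ be uniform on ${\cal Y}=[-\ell^{-3},1+\ell^{-3}]$. Let $e^{\imath}\nu$ be the kernel which adds $N(0,\sigma^2)$ noise conditioned to have modulus at most $\ell^{-3}$. Assumption~\ref{data} holds with $V_0=V_1\to1/2$ and
\[
R+\E^*d=\jmath=-\tfrac12\log(2\pi\sigma^2)+O(\ell^{-3}).
\]
The triple of Theorem~\ref{achieve} has squared error $2\sigma^2D'$. Since $\frac12\log(2eD')\le D'$,
\[
g(A')\le R+\tfrac12\log(2\pi\sigma^2)+D'=D'-\E^*d+O(\ell^{-3}).
\]
Lemma~\ref{legendre} applies with $v=1/2$.
\end{proof}

\subsection{Gaussian Sources at Fixed Distortion}
Integrals in this subsection are taken over the circle, with normalized Lebesgue measure.

\begin{theorem}\label{gauss}
Let the source be centered, stationary and Gaussian, with a positive Lipschitz spectral density $S$. Let $0<D<\int S$, and define $\theta$ by $\int\min(S,\theta)=D$. Then, as $A\to\infty$,
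\[
\frac{\alpha^3}{27}\int\Big(1-\frac\theta S\Big)_+^2-o(1)\ \le\ A^2\big(R(D,A)-R(D)\big)\ \le\ \frac{\alpha^3}{27}+o(1).
\]
Moreover, $R(D,A)\le R^c(D)+g(A)$ for every $A\ge0$.
\end{theorem}
\begin{proof}
{\it Lower bound.} We verify Assumption~\ref{dual} with
\[
\lambda=\frac1{2\theta},\qquad F=R(D)+\lambda D,\qquad v=\frac12\int\Big(1-\frac\theta S\Big)_+^2.
\]
The mutual information between past and future is finite when the Fourier coefficients $c_j$ of $\log S$ satisfy $\sum|j||c_j|^2<\infty$ \cite[Chapter IV]{ir}. As $\log S$ is Lipschitz, 1) holds.

Let $\Sigma_k$ be the covariance of $X^k$. In the sense of functional calculus put $K_k=\min(\Sigma_k,\theta)$ and $C_k=K_k^{-1}-\Sigma_k^{-1}$. Define
\[
\jmath_k(x)=\tfrac12\log\det(\Sigma_kK_k^{-1})+\tfrac12x^{\sf T}(\theta^{-1}I-C_k)x.
\]
Completing the square shows that
\[
\Gamma_k(\cdot|y)=\exp\Big(-\frac{y^{\sf T}(I-K_k/\theta)y}{2\theta}\Big)\,N(K_ky/\theta,K_k),
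\]
which has mass at most one. Further, $\E\jmath_k=\tr f(\Sigma_k)$, where $f(s)=\frac12\log_+(s/\theta)+\frac12\min(s/\theta,1)$. The function $f$ is concave, so $\tr f(\Sigma_k)\ge k\int f(S)$. The last integral equals $F$ by reverse water-filling \cite{berger}. This is 2).

For 3), take $T_k$ to be the whole space. Under the normalized measure $\Gamma_{Jk}(\cdot|y)$, the source is a constant plus $K_{Jk}^{1/2}\omega$, with $\omega$ standard Gaussian. Hence $\sqrt k\,\xi_j$ is the sum of a constant, a linear form in $\omega$, and
\[
q_j(\omega)=-\tfrac12\omega^{\sf T}K_{Jk}^{1/2}C^{(j)}K_{Jk}^{1/2}\omega,
\]
where $C^{(j)}$ is $C_k$ placed in block $j$. The forms $q_j$ do not depend on $y$ and have bounded operator norms. In Hilbert--Schmidt norm, $\Sigma_{Jk}-\oplus_1^J\Sigma_k$ is $o(\sqrt k)$, because the covariances are square summable. Lipschitz functions of symmetric matrices are Lipschitz in this norm, so the same holds for $K_{Jk}-\oplus_1^JK_k$. Szeg\H{o}'s limit theorem now gives
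\[
\frac1k\mathrm{Cov}(q_i,q_j)=\frac1{2k}\tr\big(C^{(i)}K_{Jk}C^{(j)}K_{Jk}\big)\to v\,\delta_{ij}.
\]
Cumulants of order $p\ge3$ of any fixed linear combination of the $q_j/\sqrt k$ are $O(k^{1-p/2})$. So the centered vector $(q_j/\sqrt k)$ converges in law to $N(0,vI)$.

The linear forms depend only on a projection of $\omega$ of rank at most $J$. Resample this projection independently, obtaining $\omega'$. Then $\omega'$ is standard Gaussian and independent of the linear forms. Also $\E|q_j(\omega)-q_j(\omega')|=O(1)$ uniformly in $y$, since the difference is a quadratic form of bounded rank and norm. The linear forms therefore act as an independent shift, which proves 3). Theorem~\ref{converse} gives the lower bound.

{\it Upper bound.} Let $P\ge0$ and $B$ be real even trigonometric polynomials of degree at most $m$. By the Fej\'er--Riesz theorem, $P=|H|^2$ for a real causal filter $H$ of degree at most $m$. Pass the source through $H$, then through the channel of Lemma~\ref{dither} with $\sigma=1$, and then through the filter $B\bar H$. Bound the differential entropy by that of a Gaussian vector, and let $n\to\infty$ and $\delta\to0$. The rate and distortion obtained are
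\[
R_1=\tfrac12\int\log(1+PS)+g(A),\qquad D_1=\int\big[(1-BP)^2S+B^2P\big].
\]
The reconstruction $Y^t$ is a function of $Q^{t+2m}$. Hence
\[
H(Y^t|X^t,W)\le H(Q^t|T^t,W)+H(Q_{t+1}^{t+2m}|Q^t,W),
\]
and by the chain rule $(R_1,D_1,A+2mR_1)$ is achievable.

The ideal filters are $P_0=(1/\theta-1/S)_+$ and $B_0=\min(S,\theta)$. They would give $R_1=R(D)+g(A)$ and $D_1=D$. At $(P_0,B_0)$, the integrand of $R_1+\lambda D_1$ has derivative zero in $B$, and derivative $L=\frac12B_0(1-B_0/\theta)\ge0$ in $P$. Since $LP_0=0$, for uniformly bounded $P$ and $B$ we get
\begin{equation}\label{loss}
R_1+\lambda D_1\le F+g(A)+\int LP+C\|P-P_0\|_2^2+C\|B-B_0\|_2^2.
\end{equation}

Take $P$ and $B$ to be the convolutions of $P_0$ and $B_0$ with the Jackson kernel of degree at most $m$. This is an even probability density with second moment $O(m^{-2})$, and with mass $o(m^{-2})$ outside each fixed neighborhood of zero. Second differences of a Lipschitz function with step $u$ are $o(|u|)$ in $L^2$. So both norms in (\ref{loss}) are $o(1/m)$. Next, $LP_0=0$ implies $L'P_0'=0$ almost everywhere, and
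\[
0\le\int L\,P_0(\cdot-u)\le-\int\big(L-L(\cdot-u)\big)\big(P_0-P_0(\cdot-u)\big)=o(u^2).
\]
Thus $\int LP=o(m^{-2})$.

At this stage $D_1=D+o(1/m)$. The derivative of $D_1$ under scaling of $P$ tends to $-\int B_0^2P_0<0$. Multiplying $P$ by a factor $1+o(1/m)$ therefore makes $D_1=D$ and preserves the estimates. Consequently
\[
R(D,A+Cm)\le R(D)+g(A)+o(m^{-2}),
\]
where $C$ and the error term do not depend on $A$. Take $m=\lfloor\eta A\rfloor$, apply Theorem~\ref{gasym}, and let $\eta\downarrow0$.

{\it Comparison with the causal RDF.} Let $(X^k,Y^k)$ obey (\ref{real}) and have distortion at most $D$. Center $Y^k$, and write its linear regression on the source as $Y=MX+N$. The matrix $M$ is lower triangular, because $\E[Y_t|X^k]$ depends only on $X^t$ and is thus orthogonal to the later innovations. Replace $N$ by independent Gaussian noise of the same covariance. The distortion is unchanged, and by the maximum entropy property the mutual information does not increase. Add an arbitrarily small white noise and take a Cholesky factor. Then $Y=M_2(M_1X+N')$, with $M_1,M_2$ lower triangular, $M_2$ invertible, and $N'$ standard Gaussian. The mutual information is $\frac12\log\det(I+M_1\Sigma_kM_1^{\sf T})$. Repeat this cascade on consecutive blocks, with the channel of Lemma~\ref{dither} in place of $N'$. The distortion is the same, the anticipation is at most $A+\delta$, and the rate exceeds the mutual information per letter by at most $g(A)+\delta$.
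\end{proof}

\begin{remark}
The last assertion is the counterpart, for positive anticipation, of the bound in \cite{do}: the constant $\frac12\log(\pi e/6)$ is replaced by $g(A)$. By Theorem~\ref{highres}, no smaller function of $A$ is valid for all $D$. The exact coefficient of $A^{-2}$ at fixed distortion is not determined here for Gaussian sources, nor for finite alphabet sources with $V_-<V_+$.
\end{remark}

\end{document}
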